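# Precision Can Substitute for Heads in Single-Layer Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How many attention heads can numerical precision replace? Rajaraman, Sundaram, and Tesfaye proved that a one-layer attention-only model never needs more than exponentially many bits, and concluded that precision is no substitute for heads. We ask what the bits *below* this ceiling are worth, measuring precision by the logarithm of the inverse margin.

They can be worth exponentially many heads. We give an explicit $n$-bit function that $O(n^{1.1})$ heads compute, but for which every layer uses either $2^{\Omega(n^{1/15})}$ heads or $2^{\Omega(n^{1/15})}$ bits. It belongs to a precision hierarchy, at each level of which a polylogarithmic factor in precision separates a nearly linear head count from an exponential one. The construction rests on the fact that attention can multiply: $m(m+1)$ heads approximate any product of $m$ one-bit functions, and higher accuracy costs only precision. We also show that the worst-case precision jumps from $O(n\log n)$ bits for one head to $2^{\Theta(n)}$ bits for two.

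## 1 Introduction

Head complexity, as studied by Rajaraman, Sundaram, and Tesfaye [RST26], is the least number of heads with which one attention layer computes a Boolean function. Its definition allows arbitrary real parameters. Their compactness theorem supports this choice by showing that a bounded number of bits is always enough.

That bound is exponential in the input length. Does a function of small head complexity still have a small layer when only polynomially many bits are available? For a threshold gate, $O(n\log n)$ bits always suffice [Mur71], and one might expect the same kind of bound for attention. We show that it fails at two heads, and that in general even exponentially many additional heads do not restore it.

### 1.1 Summary of Results

A layer has *precision $p$* if its scalar values lie in $[-1,1]$ and its two logits always differ by at least $2^{-p}$.

- **One layer can multiply.** Every product of $m$ one-bit functions is a limit of layers with $m(m+1)$ heads (Theorem 1). Hence $O(tn^2)$ heads compute any intersection of $t$ halfspaces and any nearest-neighbor classifier with $t$ anchors, however large their coefficients.

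- **Two heads can need exponentially many bits.** Some two-head functions require precision $2^{\Omega(n)}$ in every two-head realization (Theorem 2). This matches the upper bound given by the compactness argument.

- **A precision hierarchy that extra heads do not collapse.** For every $p$ between $n$ and $2^{n^{1/15}}$, an explicit function has $O(n\log p)$ heads at precision $p\cdot\mathrm{polylog}(p)$, and needs $2^{n^{\Omega(1)}}$ heads at precision $o(p/\log p)$ (Theorem 3). In particular, there is a function with $O(n\log^2n)$ heads that needs $2^{n^{1/4-o(1)}}$ heads at every polynomial precision.

Our constructions use additive embeddings. Our lower bounds allow joint embeddings of any dimension and unbounded attention scores. Appendix B gives exponential head lower bounds under floating-point precision and under a bound on the word length of the parameters.

### 1.2 Closest Prior Work

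The closest result is the compactness theorem of [RST26]. We do not contradict it: it bounds the precision that can be useful, and we show that an exponential amount is useful. Chakrabarti, Pitassi, and Alman [CPA26] prove an exact one-bit precision threshold for equality. Like [SHT23], they use communication complexity, which gives no information once the product of head count, dimension, and precision exceeds $n$. Our results concern precision above $n$.

Hansen and Podolskii [HP15] studied signs of sums of products and their max-plus version, to which our hard function belongs. Its lower bound builds on Beigel's doubling argument [Bei94]. Podolskii and Proskurin [PP22] showed that for low-degree polynomials the doubling can continue for many more rounds than there are nonzero coordinates. We need an analogue for low-rank matrices, because a layer with more than $n$ heads obeys no useful degree bound.

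### 1.3 Overview of Techniques

**Logarithms (Section 3).** The logarithm of a positive product of one-bit functions is affine on the cube. A few heads can exponentiate an affine function accurately only when it is very small. We therefore express an arbitrary product as a finite difference of products close to $1$. This adapts Ben-Or's interpolation and the power-sum approach to symmetric polynomials (see [SW01]).

**Mixed differences (Section 4).** Two heads take the sign of a quadratic form in four affine functions, so their mixed second differences form a matrix of rank at most four. Two-bit parities prescribe the signs of this matrix. This lets us import the repeated-squaring configuration of Goodman, Pollack, and Sturmfels [GPS89].

**The potential (Section 5).** A layer of moderate size and precision yields a low-rank matrix with the signs of the target function. We assign a potential to each possible value of a maximum, and show that it increases steadily through exponentially many values. As in Forster's method [For02], we rescale rows and columns, and the increments of the potential are invariant under rescaling.

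## 2 Preliminaries

We write $\log$ for the base-two logarithm.

### 2.1 The model

We use the scalar normal form of [RST26]. There are $2n+1$ token types: the pairs $(b,i)\in\{0,1\}\times[n]$ and the query $?$. On input $x$, the types $(x_i,i)$ and $?$ *occur*. Head $j$ gives each type $t$ a real *value* $u^j_t$ and a *weight* $r^j_t>0$, the exponential of its score. With sums over occurring types, set
$$
d^j_x=\sum_t r^j_t,\qquad s^j_x=\sum_t r^j_tu^j_t,\qquad \Delta(x)=\sum_j\frac{s^j_x}{d^j_x}.
$$
The layer outputs $1$ exactly when its *gap* $\Delta(x)$ is negative.

In the *joint* regime the scores and values are arbitrary. In the *additive* regime, each score and value of $(b,i)$ is a function of $b$ plus a function of $i$. All such tables are realized by the embedding $v_{b,i}=be_0+e_i$, $v_?=e_{n+1}$. The following is a case of the normal form in [VDRS26].

**Lemma 1 (Additive heads).** *Let $s(x)=s_0+\sum_is_ix_i$ and $d(x)=d_0+\sum_id_ix_i$, with $d_0,\dots,d_n>0$. Then $s/d$ is the output of an additive head. If $s$ is constant, its values have magnitude at most $2|s_0|/d_0$.*

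*Proof.* For large $\mu$, take $r_{b,i}=d_i\mu^b/(\mu-1)$ and $r_?=d_0-\sum_ir_{0,i}\ge d_0/2$. Put $u_{b,i}=s_i/d_i$, and choose $u_?$ to match $s_0$. ∎

### 2.2 Precision

**Definition 1.** A layer has *precision $p$* if $|u^j_t|\le1$ for all $j,t$ and $|\Delta(x)|\ge2^{-p}$ for all $x$.

The condition on the values is only a normalization. A layer that computes the same function under every error of size $2^{-p}$ in its gap has this margin.

A one-head function is a halfspace, so it has precision $O(n\log n)$ [Mur71]. For $k$ joint heads, the compactness proof in [RST26] produces rational weights and values of bit-length $2^{O(kn\log(k+1))}$ for which the gap never vanishes. Thus precision $2^{O(kn\log(k+1))}$ always suffices. With $2^n$ heads, their monomial vote computes every function at precision $O(n)$.

## 3 Multiplication: Accuracy Costs No Heads

**Theorem 1 (Products).** *Let each of $g_1,\dots,g_m:\{0,1\}^n\to[-1,1]$ depend on a single bit, and let $0<\delta<1$. There is an additive layer with $m(m+1)$ heads such that*
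$$
\Bigl|\Delta(x)-\prod_{i=1}^mg_i(x)\Bigr|\le\delta\qquad\text{for all }x.
$$
*Its values have magnitude at most $(2/\delta)^{\mathrm{poly}(m)}$.*

*Proof.* By negating factors, and the output if necessary, assume that every $g_i$ is nonincreasing.

**Step 1: Use products close to one.** For $0<\varepsilon\le1/(4m^3)$ and $0\le j\le m$, put
$$
\ell_j(x)=\sum_{i=1}^m\ln\bigl(1+j\varepsilon g_i(x)\bigr).
$$
Each summand reads one bit, so $\ell_j$ is affine on the cube. It is nonincreasing, and $|\ell_j|\le2m^2\varepsilon\le1/(2m)$.

As a function of $j$, the product $e^{\ell_j}$ is a polynomial of degree at most $m$, whose coefficient of $j^m$ is $\varepsilon^m\prod_ig_i$. Its $m$th finite difference gives
$$
\prod_ig_i=\sum_{j=0}^mA_je^{\ell_j},\qquad A_j=\frac{(-1)^{m-j}}{m!\,\varepsilon^m}\binom mj,\qquad\sum_jA_j=0. \tag{1}
$$

**Step 2: Replace the exponential by fractions.** Solve the Vandermonde system $\sum_{h=1}^mc_hh^q=1/q!$ for $1\le q\le m$. Cramer's rule gives $|c_h|\le2^{\mathrm{poly}(m)}$. The function
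$$
\varphi(y)=\sum_{h=1}^m\frac{c_h}{1-hy}
$$
has the Taylor coefficients of $e^y$ in degrees $1,\dots,m$. So for a constant $C$ and all $|y|\le1/(2m)$,
$$
|\varphi(y)-e^y-C|\le2^{\mathrm{poly}(m)}|y|^{m+1}.
$$
Substitute $\varphi$ for the exponential in (1). The constant cancels, and the error is at most $2^{\mathrm{poly}(m)}\varepsilon^{-m}\varepsilon^{m+1}$. This is below $\delta/2$ for some $\varepsilon=\delta\,2^{-\mathrm{poly}(m)}$.

**Step 3: Realize the heads.** The $m(m+1)$ fractions $A_jc_h/(1-h\ell_j)$ have constant numerators and nondecreasing affine denominators in $[1/2,3/2]$. Add a positive slope in every bit to each denominator, small enough to change the total by at most $\delta/2$. Lemma 1 now supplies the heads and the bound on their values. ∎

Parity is a product, so the parity lower bound of [RST26] shows that at least $m$ heads are necessary.

**Corollary 1.** *Attach a Boolean label to each of $t$ real affine functions. The function that returns the label of the largest one, with ties resolved by a fixed priority, is computed by $tn(n+1)$ additive heads.*

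*Proof.* Perturb the constant terms to resolve the ties. For large $M$, the sign of $\sum_h\pm e^{M\ell_h(x)}$ gives the answer, where $\ell_1,\dots,\ell_t$ are the affine functions. Each term is a constant times a product of $n$ one-bit functions with values in $[0,1]$. Apply Theorem 1 to each term with sufficiently small $\delta$. ∎

Nearest-neighbor classifiers have this form. So do intersections of halfspaces, after adding the zero function to the list.

## 4 Two Heads Can Require Exponential Precision

**Theorem 2.** *For all large $n$, some $n$-bit function is computed by two additive heads, while every two-head joint layer computing it requires precision $2^{\Omega(n)}$. Hence the worst-case precision for two joint heads is $2^{\Theta(n)}$.*

A *pattern* is an array in which some entries are specified signs $\sigma_{ij}$. A real matrix *realizes* it if it has these strict signs.

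### 4.1 A pattern that forces repeated squaring

The next lemma is a sparse form of the construction in [GPS89].

**Lemma 2.** *For every $m\ge1$ there is a pattern with $O(m)$ rows, columns, and specified entries that has a realization of rank at most four. In every such realization, the magnitudes of two specified entries have ratio at least $2^{2^{m-1}}$.*

*Proof deferred to Appendix A.1.* Negating rows or columns preserves both properties.

### 4.2 Encoding a pattern by two-bit parities

Introduce a bit for each row, each column, and each specified entry. The four *test inputs* of the entry $(i,j)$ set its own bit to $1$, leave the row bit $x_i$ and column bit $x_j$ free, and set all other bits to $0$. On these inputs we require
$$
\sigma_{ij}(-1)^{x_i+x_j}\Delta(x)>0. \tag{2}
$$

For two heads, the vector $\zeta(x)=(s^1_x,s^2_x,d^1_x,d^2_x)$ is affine in $x$, and
$$
d^1_xd^2_x\,\Delta(x)=F(\zeta(x)),\qquad F(\zeta)=\zeta_1\zeta_4+\zeta_2\zeta_3.
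$$
Let $B(\alpha,\beta)=F(\alpha+\beta)-F(\alpha)-F(\beta)$. This bilinear form is nondegenerate.

**Lemma 3.** *Suppose a pattern has a realization of rank at most four. After some of its rows and columns are negated, two additive heads satisfy (2).*

*Proof.* Set
$$
\alpha^0=(1,-1,1,2),\qquad\beta^0=(1,-1,2,1),\qquad c^0=(0,0,3,3).
$$
These vectors are independent and pairwise $B$-orthogonal, and $F$ takes the values $1,-1,0$ on them. Choose a basis $e_1,\dots,e_4$ with $e_1=\alpha^0$ whose $B$-dual basis has $e_4^*=\beta^0$.

Write the realization as $\langle y_i,z_j\rangle$ in $\mathbb R^4$. After a generic change of basis and nonzero rescalings of rows and columns, $y_{i1}=z_{j4}=1$. Define
$$
\alpha_i=e_1+\varepsilon(y_{i2}e_2+y_{i3}e_3)+\varepsilon^2y_{i4}e_4,\qquad
\beta_j=\varepsilon^2z_{j1}e_1^*+\varepsilon(z_{j2}e_2^*+z_{j3}e_3^*)+e_4^*.
$$
Then $B(\alpha_i,\beta_j)=\varepsilon^2\langle y_i,z_j\rangle$, while $\alpha_i\to\alpha^0$ and $\beta_j\to\beta^0$ as $\varepsilon\to0$.

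For small $\varepsilon$, the implicit function theorem gives $c_{ij}$ near $c^0$ with
$$
B(c_{ij},\alpha_i)=B(c_{ij},\beta_j)=0,\qquad F(c_{ij})=-\tfrac14\bigl(F(\alpha_i)+F(\beta_j)\bigr).
$$
It applies because $c^0$ solves the limiting system and $\alpha^0,\beta^0,c^0$ are independent.

Let $\zeta(0)=(0,0,1,1)$. Give row $i$ the slope $\alpha_i$, column $j$ the slope $\beta_j$, and entry $(i,j)$ the slope $c_{ij}-\frac12(\alpha_i+\beta_j)-\zeta(0)$. The last of these is near $(-1,1,\frac12,\frac12)$. All denominator slopes are therefore positive, and Lemma 1 applies. On a test input,
$$
F(\zeta(x))=F\bigl(c_{ij}+(x_i-\tfrac12)\alpha_i+(x_j-\tfrac12)\beta_j\bigr)=\tfrac14(-1)^{x_i+x_j}B(\alpha_i,\beta_j).\qquad∎
$$

*Proof of Theorem 2.* Apply Lemmas 2 and 3 with $m=\Omega(n)$, giving any unused bits arbitrary positive slopes. Let $f$ be the function computed. Consider any two-head layer for $f$ with precision $p$. It satisfies (2).

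**Step 1: Bound the weights.** Put $P=p+\log(8n)$. In each head, sort the weights, cap every ratio of consecutive weights at $2^P$, and scale the largest weight to $1$.

On a given input, divide the occurring weights by the largest of them. Each quotient is either unchanged by the capping, or is at most $2^{-P}$ both before and after it. Each head therefore changes by at most $2n2^{-P}$. So (2) still holds, with margin $2^{-p-1}$, and all weights lie in $[2^{-2nP},1]$. Consequently
$$
2^{-4nP-p-1}\le|F(\zeta(x))|\le2(n+1)^2.
$$

**Step 2: Take mixed differences.** Let $\alpha_i,\beta_j$ now denote the slopes of this layer. The matrix $B(\alpha_i,\beta_j)$ has rank at most four. Summing over the test inputs of a specified entry gives
$$
B(\alpha_i,\beta_j)=\sum_x(-1)^{x_i+x_j}F(\zeta(x))=\sigma_{ij}\sum_x|F(\zeta(x))|.
$$
Thus it realizes the pattern, with specified entries within a factor $2^{O(nP)}$ of one another. Lemma 2 gives $nP=\Omega(2^m)$. The matching upper bound is in Section 2.2. ∎

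**Remark.** Here additional heads remove the difficulty. The function is a quadratic threshold function, so the weight bound of [Mur71] and the monomial vote give $O(n^2)$ heads at polynomial precision. The next section shows that this remedy is not available in general.

## 5 The Precision Hierarchy

**Theorem 3 (Precision hierarchy).** *There is $c>0$ such that, for all large $n$ and every integer $\lambda$ with $\log n\le\lambda\le n^{1/15}$, an explicit $n$-bit function $f_\lambda$ has the following properties.*

1. *It is computed by $O(n\lambda)$ additive heads at precision $2^\lambda\lambda^{O(1)}$.*
2. *Every joint layer computing it at precision $c\,2^\lambda/\lambda$ has at least $\exp\bigl(c\,n^{1/4}/(\lambda^{5/2}\log n)\bigr)$ heads.*

The separations in the abstract and introduction use $\lambda=\lfloor n^{1/15}\rfloor$ and $\lambda=\lceil\log^2n\rceil$.

### 5.1 The largest-sum function and its upper bound

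Let $Q=2^\lambda$ and $\Sigma=\{\bot,0,\dots,Q-1\}$, where $\bot$ stands for $-\infty$. Encode an element by a presence bit and $\lambda$ binary digits. It equals $\bot$ when the presence bit is $0$. For $a,b\in\Sigma^N$, define
$$
f_\lambda(a,b)=1\iff\max_{i\text{ odd}}(a_i+b_i)>\max_{i\text{ even}}(a_i+b_i).
$$
We take $N=2^{18}\lambda L^4$, where $L$ is the largest even integer for which $2N(\lambda+1)\le n$, and ignore the remaining bits. Thus $L=\Theta(n^{1/4}\lambda^{-1/2})$ and $L\le Q/10$.

*Proof of Theorem 3(1).* Put $z=2N$ and
$$
T_0=z^{-1-4Q},\qquad T_i=z^{2(a_i+b_i)+\mathbf 1\{i\text{ even}\}-4Q}\quad(1\le i\le N).
$$
The largest terms all have indices of one parity, and every other term is smaller by a factor of at least $z$. Hence $\sum_{i=0}^N(-1)^iT_i$ has magnitude at least $T_0/2$, and it is negative exactly when $f_\lambda=1$.

For $i\ge1$, the term $T_i$ is a product of $2\lambda+2$ one-bit functions with values in $[0,1]$. They are the two presence bits and a factor $z^{2^{h+1}(x-1)}$ for each digit $x$ of place value $2^h$, with a constant below $1$ absorbed into one factor.

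Apply Theorem 1 to each product with $\delta=T_0/(4N)$, and use one constant head for $T_0$. This takes $O(N\lambda^2)=O(n\lambda)$ heads. Since $\log(1/\delta)=O(Q\lambda)$, normalizing the values gives precision $Q\lambda^{O(1)}$. ∎

### 5.2 From heads to a low-rank matrix

A matrix $R$ indexed by $\Sigma^N\times\Sigma^N$ *represents* $f_\lambda$ if it is negative where $f_\lambda=1$ and positive elsewhere. Its *spread* is $\max|R|/\min|R|$.

**Lemma 4.** *Suppose $K$ heads compute $f_\lambda$ at precision $p$, and let $P=\lceil p+\log K\rceil+1$. Then $f_\lambda$ is represented by a matrix of rank $O(Kn^2P)$ and spread at most $2^P$.*

*Proof.* Fix one encoding of each element of $\Sigma$. For a given head, order the types by weight, resolving ties in a fixed way. The inputs whose heaviest occurring type is $t$ form a subcube, and hence a rectangle in $(a,b)$. On this rectangle, $y=d_x/((n+1)r_t)$ lies in $[1/(n+1),1]$, and
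$$
\frac{s_x}{d_x}=\frac{s_x}{(n+1)r_t}\sum_{q\ge0}(1-y)^q.
$$
Keeping the first $(n+1)P$ terms multiplies the head output by a number in $[1-2^{-P},1]$. Each of $s_x$ and $y$ is a function of $a$ plus a function of $b$, so the truncation has rank at most $2(n+1)P$.

Sum over the $2n+1$ rectangles of each head. The result is bounded by $K$ and differs from $\Delta$ by at most $K2^{-P}\le2^{-p-1}$. ∎

### 5.3 A potential that grows with the maximum

The function $f_\lambda$ has a representation of rank $N+1$, so a rank lower bound alone cannot succeed. We must bound the spread.

For an integer $0\le\tau<Q$, let
$$
E_\tau=\{(a,b):a_i+b_i\le\tau\text{ for all }i\},\qquad\gamma=\frac1{48\lambda}.
$$
Define a distribution $W_\tau$ by sampling the coordinates independently, as follows.

1. Draw $\theta\in\Sigma$, giving each integer probability $\gamma/Q$.
2. Set $a=\theta$ or $a=\bot$, with probability $1/2$ each.
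3. Independently given $\theta$, set $b$ to each integer $y$ with probability $\mathbf 1\{\theta+y\le\tau\}/(4Q\Pr[\theta+y\le\tau])$, and to $\bot$ otherwise.

Since $\Pr[\theta+y\le\tau]\ge1-\gamma$, we have $\Pr[b=\bot\mid\theta]\ge1/2$. The one-coordinate law $\pi$ of $(a,b)$ has support exactly $\{a+b\le\tau\}$. For integers $y,y'$ it satisfies
$$
\pi(\bot,\bot)\ge\frac14,\qquad\pi(y,\bot),\ \pi(\bot,y)\ge\frac{\gamma}{4Q},\qquad\pi(y,y')\ge\frac{\gamma}{8Q^2}\ge Q^{-3}\ \text{ if }y+y'\le\tau. \tag{3}
$$
Its marginals, $\Pr[a=y]=\gamma/(2Q)$ and $\Pr[b=y]=1/(4Q)$, do not depend on $\tau$.

Let $\Pi_\tau$ be the set of distributions on $E_\tau$ under which each of the two vectors $a,b$ has the same law as under $W_\tau$. The *potential* of a matrix $R$ with no zero entries is
$$
\Phi(\tau)=\max_{\nu\in\Pi_\tau}\mathbb E_\nu\ln R^2.
$$

Two lemmas control it. The first says that, for a low-rank matrix, no coupling finds entries much larger than those seen by $W_\tau$. The second says that the latter are small compared with entries $L$ levels higher.

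**Lemma 5 (Comparison).** *If $R$ has no zero entries and rank at most $D$, where $D\ge2$, then for $q_0=96\lambda$,*
$$
\Phi(\tau)\le\frac1{q_0}\ln\mathbb E_{W_\tau}R^{2q_0}+O(\lambda\ln N\ln D).
$$

**Lemma 6 (Growth).** *Let $Q/2\le\tau<Q-L$. If $R$ represents $f_\lambda$, has rank at most $4^L/25$, and satisfies $|R|\le1$ on $E_{\tau+L}$, then $\mathbb E_{W_\tau}|R|\le2^{2-L}$.*

*Proofs deferred to Appendices A.2 and A.3.*

**Lemma 7 (Spread).** *There is an absolute constant $c_0>0$ such that every representation of $f_\lambda$ of rank at most $e^\kappa$, where $\kappa=c_0L/(\lambda^2\ln N)$, has spread at least $\exp(Q/(1600\lambda))$.*

*Proof.* Fix $Q/2\le\tau<Q-L$. Linear programming duality gives functions $\alpha,\beta$ with
$$
\ln R(a,b)^2\le\alpha(a)+\beta(b)\ \text{ on }E_{\tau+L},\qquad\mathbb E\alpha+\mathbb E\beta=\Phi(\tau+L).
$$
The matrix $\widetilde R=Re^{-(\alpha+\beta)/2}$ has the rank and signs of $R$, and is bounded by $1$ on $E_{\tau+L}$. Because the marginals are the same at every level, its potential at $\tau$ is $\Phi(\tau)-\Phi(\tau+L)$.

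Lemma 6 gives $\mathbb E_{W_\tau}\widetilde R^{2q_0}\le2^{2-L}$. By Lemma 5, for small enough $c_0$,
$$
\Phi(\tau+L)-\Phi(\tau)\ge\frac{(L-2)\ln2}{96\lambda}-O(\kappa\lambda\ln N)\ge\frac L{200\lambda}.
$$
Starting at $\tau=Q/2$, we can take at least $Q/(4L)$ such steps. The potential therefore increases by at least $Q/(800\lambda)$. It always lies between $\min\ln R^2$ and $\max\ln R^2$, which proves the claim. ∎

*Proof of Theorem 3(2).* We have $\kappa=\Theta(n^{1/4}/(\lambda^{5/2}\log n))$, and $\lambda=o(\kappa)$ because $\lambda\le n^{1/15}$. Suppose that $K\le e^{\kappa/2}$ and $p\le cQ/\lambda$. The matrix of Lemma 4 then has rank at most $e^\kappa$. Since $\log K=O(Q^{1/4})$, its spread is at most $2^{(c+o(1))Q/\lambda}$. For small $c$, this contradicts Lemma 7. ∎

## 6 Conclusion

Head count and precision are separate resources for a single attention layer. A function can have nearly linear head complexity and still be out of reach of every layer of polynomial size and polynomial precision. We have not optimized the exponents $1/4$ and $1/15$. Two structural questions remain.

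**A constant number of heads.** Theorem 2 allows no extra heads, while Theorem 3 starts from a growing number. Is there a function with a constant number of heads that needs superpolynomial precision at every constant head count?

**A converse to multiplication.** By Theorem 1, the sign of a sum of $t$ products has $O(tn^2)$ heads. Is head complexity polynomially equivalent to the least such $t$? By [For02], a positive answer would give inner product exponential head complexity at unbounded precision, and so supply the explicit hard function sought in [RST26].

## 7 Related Work

**Heads as a resource.** Hsu [Hsu26] proves parity lower bounds for rational read-outs, and margin-dependent bounds for ReLU read-outs. The head complexity of symmetric functions is determined in [HX26, VDRS26]. These arguments rest on degree, so their lower bounds do not exceed $n$ heads.

**Large numbers in sign representations.** Buhrman, Vereshchagin, and de Wolf [BVW07] transferred Beigel's argument to communication matrices, and Lemma 6 is a bound of that kind. Such a bound concerns margin alone, and on $n$-bit inputs it forces only $O(n)$ bits. Lemma 5 lets us apply it exponentially many times. Its proof uses matrix scaling and the tensorization of strong data-processing inequalities (see [Rag16]).

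## Appendix A: Deferred Proofs

### A.1 Repeated squaring

*Proof of Lemma 2.* Points are nonzero vectors in $\mathbb R^4$ and planes are nonzero linear forms.

**The configuration.** Start with the five planes $X_1,\dots,X_4$ and $X_1+\dots+X_4$. A step adds the point on three earlier independent planes, or the plane through three earlier independent points. These three are its *parents*. First construct the four coordinate points.

Joins and intersections inside $X_4=0$ can now be carried out by such steps, representing a new line by the plane joining it to $(0,0,0,1)$. By von Staudt's constructions, any fixed rational point of that plane takes $O(1)$ steps.

Squaring also takes $O(1)$ steps. Work in the chart $X_3=1$. The parallel through $(y,0)$ to the line joining $(1,0)$ and $(0,1)$ meets the second axis at $(0,y)$. The parallel through $(0,y)$ to the line joining $(0,1)$ and $(y,0)$ meets the first axis at $(y^2,0)$. So $O(m)$ steps produce $U=(1,0,1,0)$ and $V=(2^{2^m},0,1,0)$.

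**The pattern.** Each initial plane has one copy. Each constructed element $e$ has eight copies $e^\sigma$, with $\sigma\in\{\pm1\}^3$. Copies of points are rows, and copies of planes are columns. Specify the following signs.

- The copy $e^\sigma$ has sign $\sigma_h$ against every copy of the $h$th parent of $e$.
- For each $e$, choose one nonincident element of the other kind, and give all pairs of their copies the true sign. Do the same for the four pairs in $\{U,V\}\times\{X_1,X_3\}$.
- Add $O(1)$ rows that take all sixteen sign vectors on every four of the initial planes.

There are $O(m)$ specified entries. To realize them, displace $e^\sigma$ from $e$ by $\delta_e$ times a vector whose pairings with the parents are $\sigma$. Choose all $\delta_e$ small, each much larger than the earlier ones.

**Rigidity.** Factor any realization of rank at most four through $\mathbb R^4$. The extra rows force every four initial planes to be independent. After a change of basis, the five are therefore nonzero multiples of the original five.

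Proceed in the order of construction, choosing a representative $\bar e$ in the convex hull of the copies of $e$. The pairings of these copies with the three parent representatives lie in the eight open orthants of $\mathbb R^3$. Their convex hull contains $0$, so we can choose $\bar e$ incident to all three. The second family of signs gives $\bar e\ne0$. By induction, $\bar e$ is a nonzero multiple of $e$. Hence
$$
\frac{\bar X_1(\bar V)\,\bar X_3(\bar U)}{\bar X_3(\bar V)\,\bar X_1(\bar U)}=2^{2^m}.
$$
Each factor is a convex combination of specified entries of one sign, and the lemma follows. ∎

### A.2 The comparison lemma

Write $W=W_\tau$, also for the joint law of the vectors $(a,\theta,b)$. Extend $\nu\in\Pi_\tau$ by $\nu(a,\theta,b)=\nu(a,b)W(\theta\mid a,b)$. Let $I=\mathrm{KL}(\nu\|W)$, and let $I_{a\theta}$ and $I_{\theta b}$ be the divergences between the indicated marginals.

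**Claim 1.** $I_{a\theta}+I_{\theta b}\le(1-\gamma)I$.

*Proof.* Say that a channel has *coefficient $\eta$* at a reference input law if, for every input law, the output divergence is at most $\eta$ times the input divergence.

A product of such channels has coefficient $\eta$ at the product reference law. To see this, expand the output divergence by the chain rule. By convexity, each term can only increase when it is conditioned on the earlier inputs instead of the earlier outputs. Then apply the one-coordinate bound and sum.

It remains to examine one coordinate.

*The channel $b\to\theta$, given $a$.* If $a\ne\bot$, its output is constant. Suppose $a=\bot$. We have $\Pr[b\mid\theta]\le2\Pr[b\mid\theta=\bot]$ for all $b,\theta$, so Bayes' rule gives $\Pr[\theta\ne\bot\mid a=\bot,b]\le\gamma$. The channel is thus a mixture in which a constant channel has weight $1-\gamma$. By convexity it has coefficient $\gamma$.

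*The channel $a\to\theta$, given $b$.* All expectations here are under $W$ conditioned on $b$. An input density $\phi(a)$ produces the output density $(\phi(\theta)+\phi(\bot))/2$. For $\psi(u)=u\ln u$, the identity $\psi''(u)=1/u$ gives
$$
\frac{\psi(u)+\psi(v)}2-\psi\Bigl(\frac{u+v}2\Bigr)\ge\frac{(u-v)^2}{8\max(u,v)}\ge\frac{(\sqrt u-\sqrt v)^2}8.
$$
The divergence therefore decreases by at least
$$
\tfrac18\mathbb E\bigl(\sqrt{\phi(\theta)}-\sqrt{\phi(\bot)}\bigr)^2=\tfrac14\mathbb E\bigl(\sqrt{\phi(a)}-\sqrt{\phi(\bot)}\bigr)^2\ge\tfrac14\operatorname{Var}\sqrt{\phi(a)}\ge\tfrac18\mathbb E\bigl(\sqrt{\phi(a)}-1\bigr)^2.
$$
By (3), $\phi\le Q^3$. The elementary inequality $u\ln u-u+1\le(2+\ln^+u)(\sqrt u-1)^2$ bounds the input divergence by $3\lambda\,\mathbb E(\sqrt{\phi(a)}-1)^2$. This channel therefore has coefficient $1-1/(24\lambda)=1-2\gamma$.

Since $\nu$ and $W$ have the same marginals, $I$ equals the average conditional divergence given $a$, and also that given $b$. The product bound yields $I_{a\theta}\le\gamma I$ and $I_{\theta b}\le(1-2\gamma)I$. ∎

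We use the variational inequality $\mathbb E_\nu\ln G\le\ln\mathbb E_WG+\mathrm{KL}(\nu\|W)$.

**Claim 2.** *If $S$ has no zero entries and rank at most $D'$, then every $\nu\in\Pi_\tau$ satisfies*
$$
\mathbb E_\nu\ln S^2\le\ln\mathbb E_WS^2+2\ln D'+(1-\gamma)I.
$$

*Proof.* Given $\theta$, the vectors $a,b$ are independent under $W$. Take a singular value decomposition of $S$ with respect to their conditional laws. Let $g_\theta(a)$ and $h_\theta(b)$ be the sums of squares of its left and right singular functions. Each has conditional mean at most $D'$. Cauchy–Schwarz gives
$$
S(a,b)^2\le\bigl(\mathbb E_W[S^2\mid\theta]\,g_\theta(a)\bigr)\cdot h_\theta(b).
$$
Apply the variational inequality to the first factor on the marginal $(a,\theta)$, and to the second on $(\theta,b)$. Add the results and use Claim 1. ∎

*Proof of Lemma 5.* For an integer $q\ge1$, put
$$
\Phi_q=\max_{\nu\in\Pi_\tau}\Bigl(\mathbb E_\nu\ln R^2-\tfrac1q\mathrm{KL}(\nu\|W)\Bigr).
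$$
The maximizer $\nu^*$ has full support on $E_\tau$, since $W$ is feasible and $u\ln u$ has slope $-\infty$ at $0$. Lagrange multipliers give $\nu^*=W\cdot S^2$, where $S(a,b)=e^{\alpha(a)+\beta(b)}R(a,b)^q$. This matrix has rank at most $D^q$, and $\mathbb E_WS^2=1$.

The difference $\mathbb E_\nu\ln S^2-q\,\mathbb E_\nu\ln R^2$ is constant on $\Pi_\tau$. Evaluating it at $\nu^*$ shows that it equals $-q\Phi_q$. Claim 2 thus reads
$$
\mathbb E_\nu\ln R^2-\frac{1-\gamma}q\,\mathrm{KL}(\nu\|W)\le\Phi_q+2\ln D.
$$
Hence $\Phi_{q'}\le\Phi_q+2\ln D$ for $q'=\lfloor q/(1-\gamma)\rfloor$.

When $q\ge q_0=2/\gamma$, we have $q'\ge(1+\gamma/2)q$. After $O(\lambda\ln N)$ iterations from $q_0$, we reach $q\ge3N\ln Q$. By (3), every divergence from $W$ on $E_\tau$ is at most $3N\ln Q$, so at this point $\Phi(\tau)\le\Phi_q+1$. Finally, the variational inequality gives $\Phi_{q_0}\le q_0^{-1}\ln\mathbb E_WR^{2q_0}$. ∎

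### A.3 The growth lemma

*Proof of Lemma 6.* For $1\le\ell\le L$, let group $\ell$ consist of the coordinates $i\equiv\ell\pmod L$. They all have the parity of $\ell$.

**Step 1: Restrict to a Boolean submatrix.** Define a one-coordinate law $\pi_\ell$ as follows. Choose $y$ uniformly from $\{0,\dots,\tau+\ell\}$, put $y'=\tau+\ell-y$, and choose uniformly among $(\bot,\bot)$, $(y,\bot)$, and $(\bot,y')$. By (3) and $\tau\ge Q/2$, we have $\pi\ge(\gamma/4)\pi_\ell$.

We may therefore sample a coordinate of group $\ell$ by declaring it *free* with probability $\gamma/4$ and then drawing from $\pi_\ell$, and otherwise drawing from the residual law. The expected number of free coordinates in a group exceeds $720L^3$. By the Chernoff bound, every group has at least $360L^3$ of them, except with probability $Le^{-90L^3}\le2^{1-L}$.

In that event, keep the first $360L^3$ free coordinates of each group. Condition on their pairs $(y,y')$ and on all other coordinates. Letting $a_i\in\{\bot,y\}$ and $b_i\in\{\bot,y'\}$ on the kept coordinates defines a submatrix $M$ of $R$, contained in $E_{\tau+L}$.

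Say that a kept coordinate *fires* if both its entries are present. If $\ell$ is the highest group with a firing coordinate, then $(-1)^\ell M>0$. When none fires, the sign of $M$ is constant.

For $t\in[0,2/9]^L$, sample the kept coordinates independently, so that each entry is present with probability $1/3$ and a coordinate in group $\ell$ fires with probability $t_\ell$. Let $G(t)$ be the mean of $M$. At $t=0$ this is the conditional law of $W_\tau$, and the sign is constant. So it suffices to prove $|G(0)|\le2^{1-L}$.

**Step 2: Approximate by polynomials.** Let $\widehat M$ be the coefficient matrix of $M$ in the orthonormal $1/3$-biased Fourier bases of rows and columns. It has the rank of $M$ and Frobenius norm at most $1$. Its trace norm, and hence $\sum_S|\widehat M(S,S)|$, is at most $2^L/5$. Moreover,
$$
G(t)=\sum_S\widehat M(S,S)\prod_{i\in S}\frac{9t_{\ell(i)}-1}2,
$$
where $\ell(i)$ is the group of $i$. Each factor has magnitude at most $1/2$. Thus, as a function of any one $t_\ell$, $G$ is within $\varepsilon=2^{-L}/5$ of a polynomial of degree $2L$.

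**Step 3: Double.** Suppose that $(-1)^{\ell-1}G(t_1,\dots,t_{\ell-1},0,\dots,0)=v\ge10\varepsilon$. Let $g(s)$ be this expression with $t_\ell=s$. We claim that $g(s)\le-2v$ for some $s$.

Put $s_0=1/(360L^2)$. For $s\ge s_0$, group $\ell$ has no firing coordinate with probability at most $e^{-L}\le\varepsilon$, so $g(s)\le\varepsilon$. If the claim fails, then $|g|\le2v$ on $[s_0,2/9]$.

Let $h$ be the approximating polynomial and $A=\max_{[0,2/9]}|h|$. Markov's polynomial inequality gives $|h'|\le36L^2A$, so $h$ varies by at most $A/10$ on $[0,s_0]$. Hence $A\le2v+\varepsilon+A/10$, which gives $A\le3v$. But then
$$
v-\varepsilon\le h(0)\le h(s_0)+0.3v\le2\varepsilon+0.3v,
$$
contrary to $v\ge10\varepsilon$. This proves the claim.

Now suppose $|G(0)|>10\varepsilon=2^{1-L}$. Apply the claim repeatedly, starting at $\ell=1$ if $G(0)>0$ and at $\ell=2$ otherwise. After at least $L-1$ doublings we obtain $|G|>1$, which is impossible. ∎

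## Appendix B: Other Measures of Precision

Let $\|\Delta\|(x)=\sum_{j,t}|u^j_t|r^j_t/d^j_x$, summed over occurring types. A layer has *relative precision* $p\ge1$ if $|\Delta(x)|\ge2^{-p}\|\Delta\|(x)>0$ for all $x$. This models floating-point arithmetic with unlimited exponents. It has *word length* $\beta$ if all scores and values are multiples of $2^{-\beta}$ of magnitude at most $2^\beta$.

**Theorem 4.** *Let $\lambda=\lfloor n^{1/15}\rfloor$, and suppose $K$ joint heads compute $f_\lambda$.*

1. *At relative precision $p$, we have $Kp\ge2^{\Omega(\lambda)}$.*
2. *At word length $\beta$, we have $K2^\beta\ge2^{\Omega(\lambda)}$.*

*Proof of (1).* For a triple $e=(j,t,t^*)$, let $C_e$ be the subcube on which $t$ occurs and $t^*$ is the heaviest occurring type of head $j$. Put
$$
c_e=u^j_tr^j_t/r^j_{t^*},\qquad g_e=\mathbf 1_{C_e}\,r^j_{t^*}/d^j_x.
$$
Then $\Delta=\sum_ec_eg_e$ and $\|\Delta\|=\sum_e|c_e|g_e$, and $g_e\in[1/(n+1),1]$ on $C_e$. Let $J\le K(2n+1)^2$ be the number of nonzero $c_e$, and set $P=\lceil p+\log(4J(n+1))\rceil$.

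Sort these coefficients by magnitude, cap consecutive ratios at $2^P$, and scale the largest magnitude to $1$, keeping all signs. Call the results $\tilde c_e$. As in Lemma 4, approximate $g_e$ within relative error $2^{-P}$ by a matrix $\tilde g_e$ of rank at most $(n+1)P$. Let $R=\sum_e\tilde c_e\tilde g_e$.

Fix $x$. Let $e$ have the largest $|c_e|$ subject to $x\in C_e$, and let $\mu=\tilde c_e/c_e>0$. Every $e'$ with $x\in C_{e'}$ satisfies $|\tilde c_{e'}-\mu c_{e'}|\le2^{-P}|\tilde c_e|$. Therefore
$$
|R-\mu\Delta|\le2J2^{-P}|\tilde c_e|\le\frac{2^{-p}|\tilde c_e|}{2(n+1)}\le\frac{\mu|\Delta|}2.
$$
So $R$ represents $f_\lambda$, and $2^{-JP}\le|R|\le J$. Its rank and the logarithm of its spread are both $(Knp)^{O(1)}$. Lemma 7 completes the proof. ∎

*Proof of (2).* We use [NW96, Theorem 4]: if $G\in\mathbb Z[z]$ is nonzero, has degree at most $d$, and has coefficient $\ell_1$-norm at most $H$, where $H\ge3$, then
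$$
|G(e)|\ge\exp\bigl(-1.3\cdot10^5\,d^2(\ln H+d)\bigr).
$$

Put $M=2^\beta$ and add $M$ to every score, which leaves the layer's outputs unchanged. Then $M\Delta(x)\prod_jd^j_x=G(e^{1/M})$, where $G$ is an integer polynomial of degree at most $2KM^2$ and norm at most $H=KM^2(n+1)^K$.

If $G\ne0$, then $\prod_{\omega^M=1}G(\omega z)=\widetilde G(z^M)$ for a nonzero integer polynomial $\widetilde G$ of the same degree and norm at most $H^M$. At $z=e^{1/M}$, each factor has magnitude at most $He^{2KM}$. Also $d^j_x\le(n+1)e^{2M}$. Applying the cited bound to $\widetilde G$ shows that every nonzero gap has magnitude at least $\exp(-(KMn)^{O(1)})$.

Add half this bound to all values of one head. This removes ties without changing the function. After normalization the layer has precision $(KMn)^{O(1)}$, and Theorem 3 applies. ∎

Thus words of $o(n^{1/15})$ bits force exponentially many heads, whereas rounding the construction of Theorem 3 gives $O(n^{1.1})$ heads with longer words. We do not claim that the words must be exponentially long, since a short score can already produce an extremely small weight.
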